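# The Value of Context in Token-Level Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Text sent to a remote language model is often sanitized one token at a time under $d_\chi$-privacy. Recent mechanisms seek better utility by letting the sanitizer read the context. We determine how much this can gain. For any embedding table in $\mathbb R^\ell$ with minimum distance $1$, we construct one context-free randomizer with privacy budget
$$O\big(\eta^{-2}(\epsilon+\epsilon^{2/3}\ell^{1/3}+\epsilon^{1/2}\ell^{1/4})\big).$$
Its reports can be decoded to match the distortion of every $\epsilon$-private sanitizer within a factor $1+\eta$, on every text of every length. All three terms are necessary. On some tables, a context-aware sanitizer has exponentially small distortion, while every token-wise sanitizer with a small constant fraction of this budget has distortion linear in the text length. We also characterize, for every finite metric vocabulary, the budget at which the advantage of context becomes bounded. Finally, mechanisms with windows of $L$ tokens can be reproduced exactly at an additional cost logarithmic in $L$, and this dependence is optimal.

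## 1 Introduction

Users of remote language models must hand their text to a provider they may not trust. A common protection is to randomize the text locally under $d_\chi$-privacy, which makes texts with similar embeddings hard to distinguish. Most such mechanisms treat each token separately, although language is strongly correlated.

Harel, Gilboa and Pinter (2025) argue that this wastes information. Their mechanism, $d_\chi$-Stencil, averages the embeddings in a window before adding Laplace noise. They prove that it is private, report favorable experiments, and suggest that more sophisticated uses of context will do better. This raises a question about all mechanisms at once: how much privacy budget can context save?

In this work, we answer the question for *distortion*, the expected embedding distance between the original and sanitized texts. We compare arbitrary sanitizers with token-wise ones, which randomize tokens independently and use context only afterwards, in a decoder that can run on the untrusted server. Let $\rho$ be the minimum distance between tokens, and define
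$$\Phi(u,m)=u+u^{2/3}m^{1/3}+u^{1/2}m^{1/4}.$$
A token-wise budget of order $\Phi(\epsilon\rho,\ell)/\rho$ suffices to nearly match every $\epsilon$-private sanitizer (Theorem 1), and is necessary for some tables (Theorem 3). For example, at $\epsilon\rho=1$, context is worth a factor of order $\ell^{1/3}$ in the worst case. With $k$ tokens it is never worth more than $O((\log k)^{1/3})$. The upper bounds assume nothing about the language and do not depend on the length of the text.

To prove necessity, we identify a threshold for every metric vocabulary that is defined by single tokens alone (Theorem 2). We then turn to bounded windows, where a comparison is possible for every downstream task (Theorem 4).

## 2 Context in Privacy Mechanisms

The notion of $d_\chi$-privacy is due to Chatzikokolakis et al. (2013). Token-wise mechanisms for text include Laplace perturbation of embeddings (Fernandes et al., 2019; Feyisetan et al., 2020) and sampling of replacements (Yue et al., 2021). Mattern et al. (2022) criticize word-level privacy and propose paraphrasing, and Asghar et al. (2026) analyze the behavior of Laplace noise in high dimension. Context-aware mechanisms have also been designed for location traces (Chen et al., 2026). These works do not bound the advantage of the best context-aware mechanism.

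The closest comparison we know is that of Wang, Ying and Zhang (2016). For Hamming distortion, they show that independent randomized response needs at most $\epsilon_X$ more budget than the optimal mechanism. Here $\epsilon_X$ is the largest log-ratio between the prior probabilities of neighboring inputs. It grows with the correlations that make context useful, and is infinite if some text is impossible.

Optimality against all mechanisms under all priors was introduced by Ghosh et al. (2009) for a single count. Its exact form fails for more general queries (Brenner and Nissim, 2010). In our setting, tokens play the role of users, so we are comparing the non-interactive local model with the central model. The square root at small budgets reflects the quadratic loss of information under local privacy (Duchi et al., 2013).

Our proofs borrow several ideas. The change of measure in Lemma 1 comes from minimum-complexity and PAC-Bayesian estimation (Barron and Cover, 1991; Zhang, 2006). Its reference measure is the competing sanitizer's output on the unknown text, in the spirit of stability arguments (Feldman and Steinke, 2018). Our channel uses random Fourier features (Rahimi and Recht, 2007) in one-bit form (Raginsky and Lazebnik, 2009). The lower bounds use classical testing and random coding arguments. Theorem 4 combines channel inversion, as in Gupte and Sundararajan (2010), with an induction in the style of the Lovász local lemma.

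## 3 Token-wise Privacy Preservation

### 3.1 Sanitizers and Channels

Let $(V,d)$ be a metric space of $k\ge2$ tokens, with minimum distance $\rho$ and diameter $\Delta$. An *embedding table* is a finite $V\subset\mathbb R^\ell$ with the Euclidean distance. For texts $x,x'\in V^N$, put $d(x,x')=\sum_i d(x_i,x_i')$. Logarithms are natural unless marked otherwise.

A randomized map $M$, with output law $M_x$ on input $x$, is *$\epsilon$-private*, or has *budget* $\epsilon$, if
$$M_x(E)\le e^{\epsilon d(x,x')}M_{x'}(E)$$
for all inputs $x,x'$ and events $E$.

A *sanitizer* is a randomized map from a nonempty *language* $\mathcal X\subseteq V^N$ to $V^N$. It may read the whole text, and it needs to protect only the texts in $\mathcal X$. Its distortion is
$$D_M(x)=\mathbb E_{y\sim M_x}d(x,y).$$
This is the largest expected error that $M$ causes at $x$ in any $1$-Lipschitz downstream score.

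A *channel* $Q$ maps a token $a$ to a report with law $Q_a$. A *token-wise sanitizer with budget $\epsilon'$* applies $\epsilon'$-private channels independently to the $N$ tokens, and passes the reports to an arbitrary randomized decoder. The channels may depend on the position and on a public random seed. The reports are $\epsilon'$-private on all of $V^N$.

We call $Q$ *$(\epsilon,\lambda)$-universal* if, for every $N$ and every $\epsilon$-private sanitizer $M$, some decoder of the reports of $Q^{\otimes N}$ has distortion at most $\lambda D_M(x)$ for every $x\in\mathcal X$.

### 3.2 The Decoder

Say that $M$ has *divergence rate* $\kappa$ if $\mathrm{KL}(M_{x'}\|M_x)\le\kappa d(x,x')$ for all $x,x'\in\mathcal X$. An $\epsilon$-private sanitizer has divergence rate $\epsilon$.

Let $s(z,c)$ be a real score of a report $z$ against a token $c$. For a sequence of reports $z$, put $S_z(y)=\sum_i s(z_i,y_i)$. The decoder chooses $\hat x\in\mathcal X$ to maximize
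$$J_z(x')=\mathbb E_{y\sim M_{x'}}\big[S_z(y)-\kappa\,d(x',y)\big],$$
and outputs a sample from $M_{\hat x}$. A candidate is thus judged by how well its *sanitized version* explains the reports. The privacy of $M$ prevents this search from overfitting.

**Lemma 1.** *For tokens $a,c$ and $Z\sim Q_a$, let $W=s(Z,a)-s(Z,c)$. Suppose that for all $a,c$,*
$$\mathbb EW\le\beta\,d(a,c),\qquad \mathbb Ee^{-W}\le e^{-\alpha d(a,c)}.\tag{1}$$
*If $M$ has divergence rate $\kappa<\alpha$, then the decoder has distortion at most $\frac{\beta+\kappa}{\alpha-\kappa}D_M(x)$ for every $x\in\mathcal X$.*

*Proof.* Fix the true text $x$, and define
$$G_z(y)=S_z(y)-S_z(x)+\alpha d(x,y),\qquad \xi(z)=\log\mathbb E_{y\sim M_x}e^{G_z(y)}.$$
By (1) and independence, $\mathbb E_ze^{G_z(y)}\le1$ for every $y$. Jensen's inequality gives $\mathbb E_z\xi\le0$.

For each $z$, the variational inequality $\mathbb E_PG\le\log\mathbb E_{P'}e^G+\mathrm{KL}(P\|P')$ and the triangle inequality give
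$$\mathbb E_{y\sim M_{\hat x}}G_z(y)\le\xi+\kappa d(x,\hat x)\le\xi+\kappa\,\mathbb E_{y\sim M_{\hat x}}\big[d(x,y)+d(\hat x,y)\big].$$
Rearranging and using the choice of $\hat x$,
$$(\alpha-\kappa)\,\mathbb E_{y\sim M_{\hat x}}d(x,y)\le\xi+S_z(x)-J_z(\hat x)\le\xi+S_z(x)-J_z(x).$$
By (1), the right side has expectation at most $(\beta+\kappa)D_M(x)$. ∎

### 3.3 The Fourier Channel

For a ratio near $1$, we need $\alpha\approx\beta\gg\kappa$. The mean score difference must therefore be nearly proportional to distance at every scale. Laplace noise achieves this at large distances, and we supply the missing part with randomized Fourier features.

Rescale the table so that $\rho=1$. Fix $\eta\in(0,1]$, and set
$$t=\eta/14,\qquad \tau=\epsilon/t^2,\qquad m=\min(\ell,\log_2k).$$
There is a linear map $A:\mathbb R^\ell\to\mathbb R^n$, with $n=O(m/t^2)$, such that
$$(1-t)\,d(a,c)\le\|Aa-Ac\|_1\le d(a,c)\qquad(a,c\in V).\tag{2}$$
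For $m=\ell$, this is Dvoretzky's theorem for $\ell_1^n$ in the form of Gordon (1985). For $m=\log_2k$, a scaled Gaussian matrix works, by Gaussian concentration and a union bound over pairs.

Define a probability density on $(0,\infty)$, a cutoff and a tail weight by
$$q(\omega)=\frac2\pi\frac{\tau}{\omega^2+\tau^2},\qquad \Omega=\max\big(\sqrt n,(n^2\tau)^{1/3}\big),\qquad h=n\int_\Omega^\infty q\le\frac{n\tau}{\Omega}.$$

A *cosine bit* has a coordinate $j$, a frequency $\omega$ and an amplitude $\gamma\in[0,\frac12]$. It draws a uniform phase $\varphi$ and sets $g(a)=\cos(\omega(Aa)_j+\varphi)$. On token $a$, it reports $\sigma\in\{\pm1\}$ with probability $(1+\gamma\sigma g(a))/2$, together with $(j,\omega,\gamma,\varphi)$. Its score against $c$ is $t\gamma\big(\sigma g(c)-\gamma g(c)^2/2\big)$.

The *Fourier channel* releases the following independent components. Its score is the sum of their scores.

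1. **Laplace reports.** For each $j$, release $z_j=(Aa)_j+P_j/\tau$, where $P_j$ has density $e^{-|p|}/2$. The score is $-t\tau|z_j-(Ac)_j|$.
2. **Smooth bits.** For each $j$, release 16 cosine bits. Each draws $\omega$ from the density $p=\frac12\big(q+\Omega^{-1}\mathbf 1_{[0,\Omega]}\big)$. It uses $\gamma^2=q(\omega)/(8p(\omega))$ if $\omega\le\Omega$, and $\gamma=0$ otherwise.
3. **Rough bits.** Release $r=\lceil8h\rceil$ cosine bits with $\gamma^2=2h/r$. Each draws $j$ uniformly, and draws $\omega$ from $q$ conditioned on $\omega>\Omega$.

In both kinds of bits, $\gamma^2\le\frac14$. Smooth bits are private because they vary slowly with the embedding. Rough bits are private because there are few of them and distinct tokens are separated. The cutoff balances these two costs.

### 3.4 Privacy and Utility of the Fourier Channel

We first show that the three components fit together exactly, and then state the main result.

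**Lemma 2.** *For tokens $a,c$, let $v=Aa-Ac$. The Fourier channel satisfies*
$$\mathbb EW=t\tau\|v\|_1,\qquad \log\mathbb Ee^{-W}\le-(1-4t)\,t\tau\|v\|_1.$$

*Proof.* Both quantities add over independent components. We write $W'$ for the score difference of one component.

For a Laplace report, put $b=\tau|v_j|$ and $P_-=\max(-P_j,0)$. By symmetry, $W'$ is distributed as
$$t(|P_j+b|-|P_j|)=t(b-U),\qquad U=2\min(P_-,b).$$
Since $\mathbb EU=1-e^{-b}$,
$$\mathbb EW'=t(b-1+e^{-b})\ge0.\tag{3}$$
We have $e^{tU}\le1+tU+\frac12t^2U^2e^{tU}$ and $U^2\le4bP_-$. Also $\mathbb E[P_-e^{2tP_-}]=\frac1{2(1-2t)^2}\le1$. Hence
$$\log\mathbb Ee^{-W'}\le-\mathbb EW'+2t^2b.\tag{4}$$

For a cosine bit, put $\delta=g(a)-g(c)$ and $Y=t\gamma^2\delta^2/2\in[0,t/2]$. Then
$$W'=Y+t\gamma\delta\,(\sigma-\gamma g(a)).$$
Given the parameters of the bit, $W'$ has mean $Y$, and Hoeffding's lemma bounds the mean of $e^{-W'}$ by $e^{-(1-t)Y}$. This is at most $1-(1-2t)Y$, because $e^{-y}\le1-y+y^2/2$ for $y\ge0$. Averaging over the parameters,
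$$\log\mathbb Ee^{-W'}\le-(1-2t)\,\mathbb EW'.\tag{5}$$

The mean of $\delta^2$ over the phase is $1-\cos\omega v_j$. The smooth bits therefore contribute $t\sum_j\int_0^\Omega q(\omega)(1-\cos\omega v_j)\,d\omega$ to $\mathbb EW$. The rough bits contribute the same expression over $(\Omega,\infty)$. By the characteristic function of the Cauchy law, the two add up to $t\sum_j(1-e^{-\tau|v_j|})$. Adding (3) over all $j$ gives $\mathbb EW=t\tau\|v\|_1$.

Finally, the error terms in (4) sum to $2t\,\mathbb EW$, and those in (5) sum to at most $2t\,\mathbb EW$. ∎

**Theorem 1.** *There is an absolute constant $C$ such that, for every embedding table, every $\epsilon>0$ and every $\eta\in(0,1]$, the Fourier channel is $(\epsilon,1+\eta)$-universal and has budget at most*
$$C\eta^{-2}\,\Phi(\epsilon\rho,m)/\rho,\qquad m=\min(\ell,\log_2k).$$
*The distortion guarantee holds against every sanitizer of divergence rate $\epsilon$.*

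*Proof.* By scaling, assume $\rho=1$. We bound the budget and then the distortion.

Fix distinct tokens $a,c$, and let $v=Aa-Ac$. The parameters of the bits are independent of the token, so we may condition on them. The Laplace reports have log-likelihood ratio at most $\tau\|v\|_1$.

A smooth bit with $\omega\le\Omega$ has $p(\omega)\ge1/(2\Omega)$ and $\omega^2q(\omega)\le2\tau/\pi$. Thus $\gamma^2\omega^2\le\tau\Omega/(2\pi)$. Its log-probability is Lipschitz in $(Aa)_j$ with constant $\gamma\omega/(1-\gamma)\le2\gamma\omega$. Together, the smooth bits contribute at most $13\sqrt{\tau\Omega}\,\|v\|_1$.

A rough bit contributes at most $\log\frac{1+\gamma}{1-\gamma}\le3\gamma$. Their total is at most $3\sqrt{2hr}\le12h+5\sqrt h$.

Since $\|v\|_1\le d(a,c)$ and $1\le d(a,c)$, the budget is at most
$$\tau+13\sqrt{\tau\Omega}+12\,\frac{n\tau}\Omega+5\sqrt{\frac{n\tau}\Omega}\le25\,\Phi(\tau,n)=O\big(t^{-2}\Phi(\epsilon,m)\big).$$

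By Lemma 2 and (2), condition (1) holds with $\beta=\epsilon/t$ and $\alpha=(1-5t)\epsilon/t$. Lemma 1 with $\kappa=\epsilon$ gives the ratio $\frac{1+t}{1-6t}\le1+14t=1+\eta$. ∎

**Remark 1.** If the text $X$ is drawn from a known language model, the decoder need not know $M$. The rule
$$y_i=\arg\min_c\mathbb E[d(X_i,c)\mid\text{all reports}]$$
minimizes average distortion among all decoders. It is therefore within $1+\eta$ of the *optimal* $\epsilon$-private sanitizer for that model. For a hidden Markov model, the forward–backward algorithm computes it in time linear in $N$.

## 4 Limits of Token-wise Privacy

We now show that Theorem 1 is tight. The lower bounds hold even for token-wise sanitizers designed with full knowledge of the competitor and of the distribution of texts.

### 4.1 The Threshold of a Vocabulary

Let $B(P,P')=\int\sqrt{dP\,dP'}$ be the Bhattacharyya coefficient. For any finite metric vocabulary, let $\epsilon^*(\epsilon)$ be the infimum of the budgets of channels satisfying
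$$B(Q_a,Q_b)\le e^{-\epsilon d(a,b)}\qquad\text{for all }a,b\in V.\tag{6}$$

Running channels independently on the same token adds their budgets and multiplies their coefficients. At any positive budget, $k$-ary randomized response has a common coefficient $e^{-g}<1$ on all distinct pairs. Also, an $\epsilon'$-private channel has $B(Q_a,Q_b)\ge e^{-\epsilon'd(a,b)/2}$. It follows that
$$2\epsilon\le\epsilon^*(\epsilon)<\infty,\qquad \epsilon^*(\epsilon)\le j\,\epsilon^*(\epsilon/j)\quad(j=1,2,\dots).\tag{7}$$

Let $H(P,P')$ be the conditional entropy, in bits, of a fair bit given a sample from $P$ or $P'$ as selected by that bit. The binary entropy satisfies $h_2(p)\ge4p(1-p)$, so Jensen's inequality gives $H\ge B^2$. The next lemma finds a distribution of token pairs that is hard for all channels at once.

**Lemma 3.** *Let $\epsilon'<\epsilon^*(t)$, and let $(F,j)$ be $(B,1)$ or $(H,2)$. There are $\delta>0$ and a symmetric distribution $\nu$ on ordered pairs of distinct tokens such that every $\epsilon'$-private channel satisfies*
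$$\mathbb E_\nu F(Q_a,Q_b)\ge\theta+\delta,\qquad\text{where }\theta=\mathbb E_\nu e^{-jt\,d(a,b)}.$$

*Proof.* Fix a randomized response channel with budget below $\epsilon^*(t)-\epsilon'$ and coefficient $e^{-g}<1$. Appending it to an $\epsilon'$-private $Q$ leaves the budget below $\epsilon^*(t)$. So some pair has $B(Q_a,Q_b)>e^{g-td(a,b)}$. The vector
$$\big(F(Q_a,Q_b)-e^{-jtd(a,b)}\big)_{a\ne b}$$
thus has a coordinate of at least $\delta=(e^{jg}-1)e^{-jt\Delta}$.

These vectors form a convex set, since we may choose between two channels at random and report the choice. Separating this set from the open convex set $\{y:\max_ey_e<\delta\}$ gives a nonnegative normal vector, which we normalize to obtain $\nu$. Since $F$ and $d$ are symmetric, we may symmetrize $\nu$. ∎

**Theorem 2.** *Fix a finite metric vocabulary and $\epsilon,\epsilon'>0$.*

*(a) If $\epsilon'>\epsilon^*(\epsilon)$, some $\epsilon'$-private channel is $(\epsilon,\lambda)$-universal for a finite $\lambda$.*

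*In each case below, there is $\zeta=\zeta(V,d,\epsilon,\epsilon')>0$ with the following property. For arbitrarily large $N$, there are a random text $X$ and an $\epsilon$-private sanitizer $M$ for which the stated bounds hold against every token-wise sanitizer $M'$ with budget $\epsilon'$.*

*(b) If $\epsilon'<\epsilon^*(\epsilon)$, then $\mathbb ED_{M'}(X)\ge e^{\zeta N}\,\mathbb ED_M(X)>0$. If $\epsilon'<\epsilon^*(\epsilon)/2$, then $M$ can be taken private on all of $V^N$.*

*(c) If $\epsilon'<\epsilon^*(\epsilon)/8$, then $M$ is private on all of $V^N$, and*
$$\mathbb ED_M(X)\le e^{-\zeta N},\qquad \mathbb ED_{M'}(X)\ge\zeta N.$$

*Proof.* The first step proves (a). The second and third construct sanitizers and languages, which the last two use to prove (b) and (c).

**Step 1: above the threshold.** Take a channel satisfying (6) with budget below $\epsilon'$, and spend the remainder on randomized response with coefficient $e^{-g}$. Let $p_c$ be the density of the combined report on token $c$, and use the score $\frac12\log p_c(z)$. Then $\mathbb Ee^{-W}=B(Q_a,Q_c)$ and $W\le\epsilon'd(a,c)/2$. Lemma 1 applies with $\alpha=\epsilon+g/\Delta$, $\beta=\epsilon'/2$ and $\kappa=\epsilon$.

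**Step 2: two sanitizers.** For a language $\mathcal X$ and $x\in\mathcal X$, put
$$\Sigma_t(x)=\sum_{y\in\mathcal X\setminus\{x\}}e^{-td(x,y)}.$$
The exponential mechanism (McSherry and Talwar, 2007) outputs $y\in\mathcal X$ with probability proportional to $e^{-\epsilon d(x,y)/2}$. It is $\epsilon$-private on $V^N$, and it alters $x\in\mathcal X$ with probability at most $\min(1,\Sigma_{\epsilon/2}(x))$.

If $\Sigma_\epsilon\le\frac12$ throughout $\mathcal X$, define a second sanitizer on $\mathcal X$ by $M_x(y)=e^{-\epsilon d(x,y)}$ for $y\in\mathcal X\setminus\{x\}$ and $M_x(x)=1-\Sigma_\epsilon(x)$. For $x\ne x'$, the inequality $M_x(y)\le e^{\epsilon d(x,x')}M_{x'}(y)$ follows from the triangle inequality when $y\ne x'$. When $y=x'$, it follows from $M_x(x')\le\frac12\le M_{x'}(x')$.

**Step 3: the languages.** A *key* $\pi=((a_i,b_i))_{i\le n}$ lists $n$ ordered pairs of distinct tokens. Each text consists of a *body*, whose $i$-th token is $a_i$ or $b_i$, followed by a *footer*. The footer encodes the key and, in Step 5, at most $n$ further bits determined by the body. There are at most $(2k^2)^n$ footers and at most that many texts.

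For a large constant $K$, the Gilbert–Varshamov bound provides footers of length $Kn$ at pairwise Hamming distance at least $Kn/4$. Thus $N=(K+1)n$. The texts whose footer differs from that of $x$ contribute at most $(2k^2)^ne^{-t\rho Kn/4}$ to $\Sigma_t(x)$. Given $\nu$ and $\theta\in(0,1)$ from Lemma 3, choose $K$ so that this is at most $\theta^n$ for all $t\ge\epsilon/2$. The random key will have law $\nu^{\otimes n}$.

**Step 4: an exponential ratio.** Take $t=\epsilon$ for the first claim of (b), and $t=\epsilon/2$ for the second. By (7), $\epsilon'<\epsilon^*(t)$. Apply Lemma 3 with $F=B$. For each key, allow only the bodies $a_1\dots a_n$ and $b_1\dots b_n$, selected by a fair bit. Then
$$\Sigma_t(x)\le\prod_ie^{-td(a_i,b_i)}+\theta^n.$$
This is at most $\frac12$ for large $n$, and its mean is $2\theta^n$. The corresponding sanitizer from Step 2 has $0<\mathbb ED_M(X)\le2N\Delta\theta^n$.

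Now fix the seed of $M'$, and reveal the key to its decoder. The footer reports then carry no further information. Let $P_0,P_1$ be the joint laws of the key and the body reports under the two values of the bit. They are products over positions, so $B(P_0,P_1)\ge(\theta+\delta)^n$.

Let $\tilde P$ be the product law proportional to $\sqrt{dP_0\,dP_1}$. Under $\tilde P$, the log-likelihood ratio $\Lambda=\log(dP_0/dP_1)$ is a sum of $n$ independent terms, each bounded in absolute value by $\epsilon'\Delta$. Each term is symmetric, because swapping $a_i$ and $b_i$ preserves $\tilde P$ and changes its sign. Hence $\mathbb E_{\tilde P}|\Lambda|\le\epsilon'\Delta\sqrt n$. By Jensen's inequality, every test for the bit errs with probability at least
$$\tfrac12\int\min(dP_0,dP_1)=\tfrac12B(P_0,P_1)\,\mathbb E_{\tilde P}e^{-|\Lambda|/2}\ge\tfrac12(\theta+\delta)^ne^{-\epsilon'\Delta\sqrt n/2}.$$
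Recovering $X$ recovers the bit, so $\mathbb ED_{M'}(X)$ is at least $\rho$ times this quantity. This proves (b).

**Step 5: linear distortion.** Apply Lemma 3 with $F=H$ and $t=\epsilon/8$, so that $\theta=\mathbb E_\nu e^{-\epsilon d(a,b)/4}$. A uniform $U\in\{0,1\}^n$ selects the body, one bit per position. The footer encodes the key and $GU$, where $G$ is an $r\times n$ matrix over $\mathbb F_2$ and $r=\lceil(\theta+\delta/2)n\rceil$. Since $\theta+\delta\le1$, we have $r\le n$.

Choose $G$ uniformly, and write $d_i=d(a_i,b_i)$. For a fixed key and body, the texts with the same footer contribute to $\Sigma_{\epsilon/2}$ an average of at most
$$2^{-r}\prod_i\big(1+e^{-\epsilon d_i/2}\big)\le2^{-r+\sum_ie^{-\epsilon d_i/4}}.$$
Here we used $1+y^2\le2^y$ on $[0,1]$. By Hoeffding's inequality, the sum in the exponent is at most $(\theta+\delta/4)n$, except on keys of exponentially small total probability. So for some fixed $G$, the exponential mechanism has exponentially small expected distortion.

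For $M'$, Lemma 3 shows that $U$ has conditional entropy at least $(\theta+\delta)n$ given the seed, the key and the body reports. Revealing $GU$ removes at most $r$ bits, and the footer reports then add nothing. At least $\delta n/2-1$ bits remain.

Estimate $U_i$ by whether the $i$-th output token is $b_i$, and let $\bar p$ be the average error probability. Fano's inequality and concavity give $nh_2(\bar p)\ge\delta n/2-1$. Thus $\bar p$ is bounded away from zero for large $n$, and $\mathbb ED_{M'}(X)\ge\rho\bar pn$. ∎

### 4.2 Worst-case Embedding Tables

It remains to find tables whose threshold is as large as the budget in Theorem 1. We use Lévy's concentration inequality (see Ledoux, 2001). If $\Theta$ is uniform on a sphere of radius $R$ in $\mathbb R^\ell$ and $f$ is $b$-Lipschitz, then for an absolute constant $C_0$,
$$\log\mathbb Ee^{f(\Theta)-\mathbb Ef(\Theta)}\le C_0b^2R^2/\ell.\tag{8}$$

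**Theorem 3.** *There is an absolute $c>0$ such that, for every $\ell$, some table $V\subset\mathbb R^\ell$ with $\rho=1$ satisfies $\epsilon^*(\epsilon)\ge c\,\Phi(\epsilon,\ell)$ for all $\epsilon>0$. On this table, the separation of Theorem 2(c) holds whenever $\epsilon'<c\,\Phi(\epsilon,\ell)/8$.*

*Proof.* Let $V$ be a maximal $1$-separated subset of the closed ball of radius $4\sqrt\ell$, chosen to contain two points at distance $1$. Let $Q$ be $\epsilon'$-private and satisfy (6).

Fix $R\in[4,4\sqrt\ell]$. Draw $\Theta$ uniformly from the concentric sphere of radius $R$, and let $T$ be a nearest token. By maximality, $\|T-\Theta\|\le1$. For an independent copy $(\Theta',T')$, Jensen's inequality gives $\mathbb E\|\Theta-\Theta'\|\ge R$. Hence
$$\mathbb Ed(T,T')\ge R-2\ge R/2.$$

Let $p_a$ be the density of $Q_a$ with respect to $\sum_bQ_b$. For almost every report $z$, the function $f_z(a)=\log p_a(z)$ is $\epsilon'$-Lipschitz on $V$. Extend it to $\mathbb R^\ell$ with the same constant. The rounding error $e=f_z(T)-f_z(\Theta)$ lies in $[-\epsilon',\epsilon']$. Boundedness and Hoeffding's lemma give
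$$\log\mathbb E\exp\big(2(e-\mathbb Ee)\big)\le\min(4\epsilon',2\epsilon'^2).$$
Put $\bar f(z)=\mathbb Ef_z(T)$. By Cauchy–Schwarz and (8),
$$\log\mathbb Ee^{f_z(T)-\bar f(z)}\le\psi:=2C_0\epsilon'^2R^2/\ell+2\min(\epsilon',\epsilon'^2).$$
Thus $I:=\int e^{\bar f}\ge e^{-\psi}\int\mathbb Ep_T=e^{-\psi}$.

Let $P$ have density $e^{\bar f}/I$. Jensen's inequality gives
$$\log B(Q_a,Q_b)\ge\log I+\mathbb E_{z\sim P}\Big[\tfrac12\big(f_z(a)+f_z(b)\big)-\bar f(z)\Big].$$
The last term averages to zero when $(a,b)=(T,T')$. Comparing with (6), we obtain
$$\epsilon R/2\le\psi.$$

Let $C_1=16C_0+1$. There are three cases.

- If $\epsilon'\le1$, taking $R=4\sqrt\ell$ gives $\epsilon\le C_1\epsilon'^2/\sqrt\ell$.
- If $1\le\epsilon'\le\ell$, taking $R=4\sqrt{\ell/\epsilon'}$ gives $\epsilon\le C_1\epsilon'^{3/2}/\sqrt\ell$.
- If $\epsilon'\ge\ell$, then (7) gives $\epsilon\le\epsilon'$.

In each range, the expression obtained is the smallest of $\epsilon'^2/\sqrt\ell$, $\epsilon'^{3/2}/\sqrt\ell$ and $\epsilon'$. So $\epsilon/C_1$ is at most all three. Solving each inequality for $\epsilon'$ and averaging gives $\epsilon'\ge\Phi(\epsilon,\ell)/(3C_1)$. ∎

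## 5 Parameter Study

The results above allow arbitrary use of context. We now examine the two design choices of $d_\chi$-Stencil, its weights and its window size.

### 5.1 Impact of the Weights

The mechanism adds independent noise of density proportional to $e^{-\epsilon\|p\|}$ to each average $\sum_jf_{ij}x_j$, and then selects a nearby token. The weights are nonnegative, and each row sums to $1$. By Lemma 1 of Harel et al. (2025), each column sums to at most $2$, which yields their budget $2\epsilon$ for the Euclidean distance.

**Corollary 1.** *Let $\ell\ge2$ and $\kappa=\epsilon^2\Delta/(\ell-1)$. For every window size and all such weights, a token-wise sanitizer with budget $C\eta^{-2}\Phi(\kappa\rho,m)/\rho$ has at most $1+\eta$ times the distortion of $d_\chi$-Stencil on every text.*

*Proof.* The noise $P$ is symmetric, and its norm has a Gamma law with $\mathbb E\|P\|^{-1}=\epsilon/(\ell-1)$. By concavity of the square root, a shift by $v$ has divergence
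$$\epsilon\,\mathbb E\big(\|P+v\|-\|P\|\big)\le\epsilon\,\mathbb E\frac{2\langle P,v\rangle+\|v\|^2}{2\|P\|}=\frac{\epsilon^2\|v\|^2}{2(\ell-1)}.$$
Convexity and the column bound give
$$\sum_i\Big\|\sum_jf_{ij}(x_j-x_j')\Big\|^2\le2\sum_j\|x_j-x'_j\|^2\le2\Delta\,d(x,x').$$
Selecting tokens cannot increase divergence. The mechanism therefore has divergence rate $\kappa$, and Theorem 1 applies with $\kappa$ in place of $\epsilon$. ∎

For example, suppose $\Delta=O(\rho)$, $\epsilon\rho=\sqrt\ell$ and $\eta$ is fixed. The token-wise budget is then $O(m^{1/3})/\rho$. In high dimension, this is *smaller* than the budget $2\sqrt\ell/\rho$ certified for $d_\chi$-Stencil, whatever its weights.

### 5.2 Impact of Window Size $L$

An *$\epsilon$-private window-$L$ mechanism* releases finitely many finite-valued reports, which are independent given the text and jointly $\epsilon$-private on $V^N$. Each report depends on at most $L$ consecutive tokens. The output tokens of $d_\chi$-Stencil form such a mechanism, with budget $2\epsilon$.

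For this class we can reproduce the entire output law, and hence the accuracy on every downstream task.

**Theorem 4.** *Fix a finite metric vocabulary, $\epsilon>0$ and $L\ge1$.*

*(a) There is a channel $Q$ from tokens to tokens, with budget $\epsilon+\log(7kL)/\rho$, such that for every $N$, every $\epsilon$-private window-$L$ mechanism is exactly a post-processing of $Q^{\otimes N}$.*

*(b) Some $\epsilon$-private window-$L$ mechanism cannot be reproduced by any token-wise sanitizer with budget below $\log\big(L(e^{\epsilon\rho}-1)\big)/\rho$.*

*Proof.* For (a), put $\theta=1/(6kL)$, and define an operator on functions of one token by
$$(\mathcal Rf)(a)=f(a)-\theta\sum_{c\ne a}e^{-\epsilon d(a,c)}\big(f(c)-f(a)\big).$$
Its inverse $Q$ is the resolvent of a Markov generator, so it is a stochastic matrix. Each column $f$ of $Q$ satisfies $f\ge0$ and $\mathcal Rf\ge0$. Hence
$$(1+k\theta)f(a)\ge\theta e^{-\epsilon d(a,c)}f(c)\qquad(c\ne a).$$
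Since $(1+k\theta)/\theta\le7kL$, the channel has the stated budget.

Fix a tuple of reports $y$ of the window mechanism, and let $F(x)$ be its probability on the text $x$. By privacy, $F$ is either identically zero or positive everywhere. Suppose it is positive. Let $\mathcal R_i$ act on position $i$, and put $F_0=F$ and $F_i=\mathcal R_iF_{i-1}$. We prove by induction that, on all of $V^N$,
$$1-\frac1{3L}\le\frac{F_i}{F_{i-1}}\le1+\frac1{6L}.\tag{9}$$

Let $i_0=\max(i-L,0)$. The function $F$ is a product with one factor per report. The factors involving $x_i$ involve none of $x_1,\dots,x_{i_0}$, so they pass unchanged through $\mathcal R_1,\dots,\mathcal R_{i_0}$. Therefore $F_{i_0}/F$ does not depend on $x_i$. By privacy, replacing $x_i$ by $c$ multiplies $F_{i_0}$ by at most $e^{\epsilon d(x_i,c)}$. By the induction hypothesis, it multiplies $F_{i-1}$ by at most
$$\Big(\frac{1+1/(6L)}{1-1/(3L)}\Big)^{L-1}e^{\epsilon d(x_i,c)}\le e^{2/3}e^{\epsilon d(x_i,c)}\le2e^{\epsilon d(x_i,c)}.$$
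The definition of $\mathcal R$ now gives $1-2k\theta\le F_i/F_{i-1}\le1+k\theta$, which is (9).

Thus $\mathcal R^{\otimes N}F\ge0$ for every $y$. Given $z\in V^N$, let the decoder output $y$ with probability $(\mathcal R^{\otimes N}F)(z)$. These probabilities sum to $1$ over $y$, because $\mathcal R$ fixes constants. Since $Q^{\otimes N}\mathcal R^{\otimes N}F=F$, the output has the required law.

For (b), take $N=L$, tokens $a,b$ at distance $\rho$, and $u=\epsilon\rho$. Consider a mechanism with two possible outputs. It returns the first with probability $F(x)=1/(1+e^u)$ if $x=a^L$, and $F(x)=e^u/(1+e^u)$ otherwise. This mechanism is $\epsilon$-private.

Suppose a token-wise sanitizer with budget $\epsilon'$ reproduces it, and put $w=e^{-\epsilon'\rho}$. Then $F$ is a nonnegative mixture of products $\prod_if_i(x_i)$, in which every factor satisfies $f_i(a)-wf_i(b)\ge0$. Applying the functional $f\mapsto f(a)-wf(b)$ at every position gives
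$$e^u(1-w)^L-(e^u-1)\ge0.$$
Hence $wL\le-\log(1-e^{-u})\le1/(e^u-1)$, which proves (b). ∎

**Remark 2.** Taking $L=N$ in (b) shows that no budget independent of the length can exactly reproduce all context-aware mechanisms. Theorem 1 obtains such a budget by comparing distortion.

## 6 Conclusion

We determined the value of context for text sanitization under $d_\chi$-privacy. One token-wise channel, with budget of order $\Phi(\epsilon\rho,\ell)/\rho$, nearly matches the distortion of every $\epsilon$-private sanitizer on every text. No smaller order suffices for all embedding tables. For bounded windows, the whole output law can be reproduced at an additional cost logarithmic in the window size.

Three limitations remain. We have not shown that the factor $\eta^{-2}$ is optimal. The threshold in Theorem 2 is exact when sanitizers need to protect only their language, but is determined only within a factor of two when they must protect all of $V^N$. Finally, the decoder of Lemma 1 searches over all texts, and we have an efficient replacement only for language models with tractable posterior marginals.

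## References

- Asghar, H. J., Carpentier, R., Zhao, B. Z. H., and Kaafar, D. (2026). $d_X$-privacy for text and the curse of dimensionality. *PoPETs*. arXiv:2411.13784.
- Barron, A., and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inf. Theory*.
- Brenner, H., and Nissim, K. (2010). Impossibility of differentially private universally optimal mechanisms. *FOCS*.
- Chatzikokolakis, K., Andrés, M., Bordenabe, N., and Palamidessi, C. (2013). Broadening the scope of differential privacy using metrics. *PETS*.
- Chen, G., Huang, Y., and Qiu, C. (2026). Context-aware metric differential privacy for vehicle trajectory data. arXiv:2605.26351.
- Duchi, J., Jordan, M., and Wainwright, M. (2013). Local privacy and statistical minimax rates. *FOCS*.
- Feldman, V., and Steinke, T. (2018). Calibrating noise to variance in adaptive data analysis. *COLT*.
- Fernandes, N., Dras, M., and McIver, A. (2019). Generalised differential privacy for text document processing. *POST*.
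- Feyisetan, O., Balle, B., Drake, T., and Diethe, T. (2020). Privacy- and utility-preserving textual analysis via calibrated multivariate perturbations. *WSDM*.
- Ghosh, A., Roughgarden, T., and Sundararajan, M. (2009). Universally utility-maximizing privacy mechanisms. *STOC*.
- Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.*
- Gupte, M., and Sundararajan, M. (2010). Universally optimal privacy mechanisms for minimax agents. *PODS*.
- Harel, R., Gilboa, N., and Pinter, Y. (2025). Token-level privacy in large language models. arXiv:2503.03652.
- Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. AMS.
- Mattern, J., Weggenmann, B., and Kerschbaum, F. (2022). The limits of word level differential privacy. *Findings of NAACL*.
- McSherry, F., and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.
- Raginsky, M., and Lazebnik, S. (2009). Locality-sensitive binary codes from shift-invariant kernels. *NeurIPS*.
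- Rahimi, A., and Recht, B. (2007). Random features for large-scale kernel machines. *NeurIPS*.
- Wang, W., Ying, L., and Zhang, J. (2016). On the relation between identifiability, differential privacy, and mutual-information privacy. *IEEE Trans. Inf. Theory*. arXiv:1402.3757.
- Yue, X., Du, M., Wang, T., Li, Y., Sun, H., and Chow, S. (2021). Differential privacy for text analytics via natural text sanitization. *Findings of ACL-IJCNLP*.
- Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inf. Theory*.
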